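\documentclass[12pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\us}{u^{\star}}
\newcommand{\hs}{h^{\star}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title[The Price of a Soft Penalty]{The Price of a Soft Penalty in Physics-informed Statistical Learning: Sharp Error Rates for Second-order Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In physics-informed statistical learning, a differential equation may be imposed as a hard constraint or as a soft penalty. For linear equations and classes of finite dimension, the two are known to satisfy the same error bound once the penalty weight exceeds a threshold independent of the sample size $n$. We show that this fails in infinite dimension, and we determine by how much. For every non-degenerate scalar second-order equation in $d$ variables, linear or not and of any type, whose linearisations have H\"older regularity $\beta\geq1$, the penalized estimator with a fixed weight learns a solution of smoothness $s\geq d$ at the nonparametric rate of dimension $d-1+2/(\beta+1)$, up to a factor $n^{o(1)}$. This fractional dimension is sharp. It is attained by a linear diffusion equation for which the hard constraint achieves the rate of dimension $d-1$, and for which the penalty catches up only at weights $\exp(n^{2/(2s+d-1)+o(1)})$. For a Lipschitz diffusivity, no polynomial weight need improve on the exponent obtained by ignoring the equation. The proof counts approximate solutions by an induction on scales in phase space.
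\end{abstract}

\maketitle

\section{Introduction}

Consider the regression model $Y=\us(X)+e$, in which $X$ has law $\mu$ on $\Omega=(0,1)^d$, $d\geq2$, and $e$ is a centred noise independent of $X$. The unknown function $\us$ lies in the Sobolev space $H^s(\Omega)$ and is believed to solve
\begin{equation}\label{eq}
\DD\us=g
\end{equation}
for a second-order differential operator $\DD$, which need not be linear. No initial or boundary values are given. From $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and a class $\HH\subset H^s(\Omega)$, one forms the \emph{physics-informed estimator} $\hat h_\lambda$, a minimiser over $\HH$ of
\begin{equation}\label{loss}
L_{n,\lambda}(h)\coloneqq\frac1n\sum_{i=1}^n(h(X_i)-Y_i)^2+\lambda\Psi(h),
\qquad \Psi(h)\coloneqq\|\DD h-g\|^2_{L_2(\mu)}.
\end{equation}
We write $\HH_\delta=\{h\in\HH:\Psi(h)\leq\delta^2\}$ and let $\hat h_\infty$ be the least squares estimator over $\HH_0$, which imposes \eqref{eq} as a hard constraint. Minimisers are assumed to exist, and minimisers and suprema to be measurable.

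Marcondes \cite{M} singled out two questions about these estimators:
\begin{itemize}
\item[] \textbf{(A):} \emph{How much accuracy is lost by using $\hat h_\lambda$ in place of $\hat h_\infty$?}
\item[] \textbf{(B):} \emph{How much is gained by using $\hat h_\lambda$ in place of $\hat h_0$?}
\end{itemize}
For linear equations and linear classes of finite dimension, his bounds show no loss as soon as $\lambda$ exceeds a constant, and a gain equal to that of passing from the dimension of $\HH$ to that of $\HH_0$. He left open the case of solution spaces of infinite dimension and that of non-linear equations. This paper treats both for equations of second order. The gain turns out to be a \emph{fraction} of a dimension in the worst case, and the loss can be a power of $n$.

\subsection{The statistics of physics-informed regularization}

Throughout, we measure errors against the scale
\[
r_n(k)\coloneqq n^{-s/(2s+k)},
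\]
so that $r_n(d)$ is the minimax $L_2$ error over a ball of $H^s(\Omega)$.

The bounds of \cite{M} rest on the small-ball method \cite{Men,LM}, whose basic assumption fails on Sobolev balls, and on the convexity of $\Psi$, which fails for non-linear equations. Koshizuka and Sato \cite{KS} relate the error in finite-dimensional models to the dimension of a variety, and Scampicchio et al.\ \cite{STRAZ} study elliptic penalties with dependent data. For linear equations, Doum\`eche, Bach, Biau and Boyer \cite{DBBB} bound the error by the effective dimension of a kernel, which then has to be estimated for each operator.

The closest work is that of Doum\`eche \cite{Dou}. For classes of elliptic and hyperbolic equations with constant coefficients, he finds the minimax rate, up to logarithms, as a function of the residual of $\us$. It reaches $r_n(d-1)$ when the residual is polynomially small, and it is attained by a soft penalty of bounded weight. Parabolic, variable-coefficient and non-linear equations are covered there by a lower bound only. Thus neither \cite{M} nor \cite{Dou} finds a price for the soft penalty.

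\subsection{Quasimodes and phase space}

A penalty cannot tell a solution from a \emph{quasimode}, that is, a function whose residual is tiny although it may be far from every solution. Quasimodes are classical in the theory of local solvability \cite{H60,Kan} and of pseudospectra \cite{DSZ}. What matters statistically is their number.

To produce many of them, we repeat the sign change of Kannai's operator \cite{Kan} at all scales, in the manner of the rough coefficients of \cite{CDS}. To show that no equation has more, we cut phase space into balls and rescale, following the philosophy described by Fefferman \cite{Fef}. On most balls we use multipliers in the tradition of \cite{H55}, and we join the balls with the Hermite localisation of Daubechies \cite{Dau}. The step that yields the exact exponent is the observation that the remaining balls lie along a set of codimension two.

\subsection{Main contributions}

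For $\beta\geq1$, let
\begin{equation}\label{dbeta}
\theta\coloneqq\frac{2}{\beta+1}\qquad\text{and}\qquad d_\beta\coloneqq d-1+\theta .
\end{equation}
Up to factors $n^{o(1)}$, we prove the following.
\begin{itemize}
\item Every weight $\lambda\geq1$ gives the rate $r_n(d_\beta)$ for every non-degenerate second-order equation of regularity $\beta$. No well-posedness, linearity, convexity or small-ball property is required (Theorem \ref{upper}).
\item For a linear equation of regularity $\beta$, the actual error of $\hat h_\lambda$ is $r_n(d_\beta)$ for all polynomial weights $\lambda\geq1$, while that of $\hat h_\infty$ is at most $r_n(d-1)$. We find the error at every weight up to the point where the gap closes (Theorem \ref{price}).
\end{itemize}
Together these give the exact worst-case answer to \textbf{(B)}. Regarding \textbf{(A)}, they show that the soft penalty can be polynomially worse than the hard constraint even when the physics is exact, the equation is linear and the class is convex.

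\subsection{Paper structure}

Section \ref{S2} contains the assumptions and the upper bound. Section \ref{S3} determines the price of the penalty and treats misspecified physics. Sections \ref{S4} and \ref{S5} discuss the scope of the results, and Section \ref{S6} contains all proofs.

\section{Error rates for second-order equations}\label{S2}

We denote by $\|\cdot\|$ the $L_2$ norm for Lebesgue measure. For $\beta>0$, a function is in $C^\beta$ if its derivatives of order at most $\lceil\beta\rceil-1$ are bounded and H\"older of exponent $\beta-\lceil\beta\rceil+1$. Thus $C^1$ means Lipschitz, and we set $C^0=L_\infty$. Fix an integer $s\geq d$ and constants $\beta\geq1$ and $K\geq1$.

\subsection{Smoothness and sampling}

\begin{assumption}\label{A1}
The function $\us$ and all $h\in\HH$ have $H^s(\Omega)$ norm at most $K$. The law $\mu$ has a density with values in $[1/K,K]$, and $\E\exp(e^2/K^2)\leq2$.
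\end{assumption}

The class is otherwise arbitrary. It may, for instance, consist of neural networks of bounded Sobolev norm.

\subsection{Regularity of the equation}

Let $\mathcal L(\beta,K)$ be the set of operators on $\Omega$ of the form
\[
Lw=\dv(a\nabla w)+v\cdot\nabla w+a_0w
\]
with real coefficients, $a$ symmetric, such that
\[
\|a\|_{C^\beta},\ \|v\|_{C^{\beta-1}},\ \|a_0\|_{L_\infty}\leq K
\qquad\text{and}\qquad |a|+|v|\geq1/K\ \text{ on }\Omega .
\]
Here $|a|$ is the operator norm. The derivatives are taken in all $d$ variables, time included. The last condition is what we mean by non-degenerate. The rank and the signature of $a$ are free and may change from point to point.

\begin{assumption}\label{A2}
The penalty $\Psi$ is finite on $\HH$ and, for all $h_1,h_2\in\HH$, there is $L\in\mathcal L(\beta,K)$, possibly depending on the pair, such that $\DD h_1-\DD h_2=L(h_1-h_2)$.
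\end{assumption}

This holds if $\DD\in\mathcal L(\beta,K)$. For non-linear equations it follows from the mean value formula (see Section \ref{Sex}).

\subsection{Complexity of the sub-level sets}

Let $\mathcal N(\mathscr G,\varepsilon)$ be the number of $L_2$ balls of radius $\varepsilon$ needed to cover $\mathscr G$. Without the equation one has the classical bound \cite{BS}
\begin{equation}\label{plain}
\log\mathcal N(\HH,\varepsilon)\leq C\varepsilon^{-d/s}.
\end{equation}
The analytic core of the paper is the following improvement.

\begin{proposition}\label{entropy}
Let Assumptions \ref{A1} and \ref{A2} hold. For each $\eta>0$ there is $C=C(d,s,\beta,K,\eta)$ such that, for all $\hs\in\HH$, $\Delta\geq0$ and $0<\varepsilon\leq1$,
\[
\log\mathcal N\big(\{h\in\HH:\|\DD h-\DD\hs\|\leq\Delta\},\varepsilon\big)
\leq C\varepsilon^{-\eta}\Big(\varepsilon^{-d_\beta/s}+\frac{\Delta}{\varepsilon}\,\varepsilon^{-(d-1)/s}\Big).
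\]
\end{proposition}

\subsection{Statement of main result}

The effect of a weight that is too small is measured by
\[
\tilde r_n(\lambda)\coloneqq\min\big\{r_n(d),\ (n\sqrt\lambda)^{-s/(2s+d-1)}\big\}.
\]

\begin{theorem}\label{upper}
Let Assumptions \ref{A1} and \ref{A2} hold. For each $\eta>0$ there is $C=C(d,s,\beta,K,\eta)$ such that, for all $n\geq2$, $0\leq\lambda<\infty$ and $\hs\in\HH$, with probability at least $1-Cn^{-2}$,
\[
\|\hat h_\lambda-\us\|\leq C\Big(n^\eta\max\{r_n(d_\beta),\tilde r_n(\lambda)\}+\|\hs-\us\|+\sqrt{\lambda\Psi(\hs)}\Big).
\]
In particular, if $\us\in\HH_0$ and $\lambda\geq1$, the bound is $Cn^\eta r_n(d_\beta)$.
\end{theorem}

The penalty therefore removes at least $(\beta-1)/(\beta+1)$ of a dimension. This fraction tends to one as $\beta\to\infty$, in agreement with the constant-coefficient rates of \cite{Dou}. We show next that it cannot be increased for any $\beta$.

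\section{Statistical price of physics-informed penalization}\label{S3}

Write the points of $\Omega$ as $y=(t,x)$, with $x\in(0,1)^{d-1}$. Let $\mu$ be uniform, let $e$ be standard Gaussian, and let $\HH$ be the unit ball of the functions in $H^s$ that are periodic in $x$. We consider
\begin{equation}\label{heat}
\DD u=\partial_tu-b(t)\Delta_xu,\qquad g=0 .
\end{equation}
Define $\lambda_n$ by
\[
\log(2+\lambda_n)=n^{2/(2s+d-1)},
\]
and, for $0\leq\lambda\leq\lambda_n$, put
\begin{equation}\label{rbar}
\bar r_n(\lambda)\coloneqq\max\Big\{\big(n\log^{\theta/2}(2+\lambda)\big)^{-s/(2s+d_\beta)},\ \tilde r_n(\lambda)\Big\}.
\end{equation}
The first term decreases in $\lambda$ and equals $r_n(d-1)$ at $\lambda_n$.

\begin{theorem}\label{price}
For each $\beta\geq1$ there is $b\in C^\beta([0,1])$ such that, for every $\eta>0$ and all $n\geq n_0(d,s,\beta,\eta)$, the following hold for \eqref{heat}.
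\begin{itemize}
\item[(i)] For all $0\leq\lambda\leq\lambda_n$,
\[
n^{-\eta}\,\bar r_n(\lambda)\leq\sup_{\us\in\HH_0}\E\|\hat h_\lambda-\us\|\leq n^{\eta}\,\bar r_n(\lambda).
\]
\item[(ii)] For all $\lambda_n\leq\lambda\leq\infty$, and so for the hard constraint,
\[
\sup_{\us\in\HH_0}\E\|\hat h_\lambda-\us\|\leq n^\eta\, r_n(d-1).
\]
If $\beta\geq s-1$, the minimax error over $\HH_0$ is at least $n^{-\eta}r_n(d-1)$.
\item[(iii)] For $0<\lambda\leq\lambda_n$ and $\delta=\bar r_n(\lambda)/\sqrt\lambda$,
\[
n^{-\eta}\,\bar r_n(\lambda)\leq\inf_{\hat u}\sup_{\us\in\HH_\delta}\E\|\hat u-\us\|
\leq\sup_{\us\in\HH_\delta}\E\|\hat h_\lambda-\us\|\leq n^\eta\,\bar r_n(\lambda),
\]
in which the infimum is over all estimators.
\end{itemize}
\end{theorem}

Part (i) bounds the error itself from both sides, so what follows is not a comparison of upper bounds.

Regarding \textbf{(B)}, $\bar r_n(\lambda)$ agrees with the rate of Theorem \ref{upper}, up to logarithms, whenever $\lambda$ is at most polynomial in $n$. That theorem is thus sharp in both $\beta$ and $\lambda$.

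Regarding \textbf{(A)}, no weight $\lambda\leq\exp(n^{o(1)})$ improves on the exponent of $r_n(d_\beta)$, whereas the hard constraint attains that of $r_n(d-1)$. For $\lambda=\exp(n^\alpha)$ with $0\leq\alpha\leq2/(2s+d-1)$, the error is
\[
n^{-s(1+\alpha\theta/2)/(2s+d_\beta)+o(1)} .
\]
So the gap closes only at $\alpha=2/(2s+d-1)$. The constant threshold of \cite{M} becomes exponential in a power of $n$, and this power does not depend on $\beta$.

\subsection{Misspecified physics}

Suppose only that $\us\in\HH_\delta$ with $\delta>0$. Taking $\hs=\us$ and $\lambda=r^2/\delta^2$ in Theorem \ref{upper} gives the error $Cn^\eta r$, with
\[
r=\max\big\{r_n(d_\beta),\ (\delta/n)^{s/(3s+d-1)}\big\}.
\]
The second term is the one found in \cite{Dou} for transport at constant speed. Here it bounds the effect of misspecification for all equations satisfying Assumption \ref{A2}.

Part (iii) of Theorem \ref{price} shows that the first term is not a defect of the criterion \eqref{loss}. For \eqref{heat}, every estimator that tolerates residuals of size $\exp(-n^{o(1)})$ has worst-case error at least $r_n(d_\beta)n^{-o(1)}$. The advantage of the hard constraint is available only if the equation holds to exponential precision.

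\subsection{Examples}\label{Sex}

Take $d=s=2$ and $\beta=1$ in Theorem \ref{price}, so that \eqref{heat} is a diffusion on the circle with Lipschitz diffusivity. Up to $n^{o(1)}$, the hard constraint has the minimax error $n^{-2/5}$. The penalized estimator has error $n^{-1/3}$ for every polynomial weight, the same as for $\lambda=0$. It reaches $n^{-2/5}$ at $\lambda\approx\exp(n^{2/5})$.

For non-linear examples, let $\Phi$ be any smooth function and let
\[
\DD u=\partial_tu-\Phi(y,u,\nabla_xu,\nabla_x^2u)
\qquad\text{or}\qquad
\DD u=\partial_t^2u-\Phi(y,u,\nabla u,\nabla_x\nabla u).
\]
The first form includes the Burgers, Allen--Cahn and Perona--Malik equations. The second includes quasilinear wave and elliptic equations and equations of mixed type. Let $\HH$ be bounded in $C^s$, with $s\geq\max\{d,3\}$. Integrating the derivative of $\Phi$ along the segment from $h_2$ to $h_1$ gives a linear operator with coefficients bounded in $C^{s-2}$. In divergence form it has $v_t=1$ in the first case and $a_{tt}=1$ in the second. Hence Assumption \ref{A2} holds with $\beta=s-2$, and Theorem \ref{upper} gives the rate of dimension $d-1+2/(s-1)$, whatever $\Phi$ is.

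\section{Extensions and limitations}\label{S4}

The proof of Theorem \ref{upper} uses only that $L_{n,\lambda}(\hat h_\lambda)\leq L_{n,\lambda}(\hs)$. It therefore covers the output of any optimiser that does as well as $\hs$. For the same reason, one may add to \eqref{loss} any non-negative penalties that vanish at $\hs$, such as those for known boundary values.

\subsection{Limitations}

The rates are determined up to $n^{o(1)}$, and the noise is sub-Gaussian, which is stronger than the second moment condition of \cite{M}. The proof uses that the antisymmetric part of a real scalar second-order operator is of first order. It does not cover systems or general equations of higher order.

The dimension $d_\beta$ is the worst case under Assumption \ref{A2}, and particular equations do better. The extremal diffusivity changes sign infinitely often, so \eqref{heat} is ill-posed in both directions of time. Ill-posedness alone does not cause the loss, since Theorem \ref{upper} applies to the backward heat equation with every $\beta$. We do not know whether the dimension $d-1+2/(s-1)$ is attained by a non-linear equation with smooth $\Phi$ and $g$.

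\section{Final remarks}\label{S5}

The error of a hard constraint depends on the size of the set of solutions. That of a soft penalty depends on the size of the set of approximate solutions. On a fixed space of finite dimension the two are comparable, because every injective linear map is bounded below. At frequency $R$ in a Sobolev class they are not. Equation \eqref{heat} has at most $CR^{d-1}$ independent solutions but about $R^{d_\beta}$ quasimodes, and no second-order equation of the same regularity has substantially more. It would be of interest to find the corresponding exponent for systems.

\section{Proof of results}\label{S6}

Section \ref{P1} counts the small singular values of operators with polynomial coefficients. Section \ref{P2} deduces Proposition \ref{entropy} by Taylor approximation. Section \ref{P3} is a standard chaining argument, and Section \ref{P4} constructs the extremal equation. We may assume throughout that $\eta$ is small.

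\subsection{Counting small singular values}\label{P1}

We work in complex $L_2(\R^d)$, with phase-space variables $z=(y,\zeta)$, $y=(t,x)$ and $\zeta=(\tau,\xi)$. Fix an integer $D$ and $M\geq1$. In this subsection, constants depend only on $d,D,M$ unless stated otherwise, and all polynomials have degree bounded in terms of $D$. The facts recalled before Lemma \ref{flat} are standard, see \cite{Fol,Dau}.

Let $\Op(p)$ be the Weyl quantisation of a polynomial $p(z)$, obtained by substituting $-i\nabla$ for $\zeta$ and averaging over the orderings of the factors. It is symmetric if $p$ is real. The unitary phase-space translations $T_z$ satisfy $T_z^*\Op(p)T_z=\Op(p(z+\cdot))$.

For real $N\geq1$, let $E_N$ be the span of the Hermite functions of total degree at most $N$, and let $\Pi_N$ be the orthogonal projection onto it. There are at most $Ck^{d-1}$ Hermite functions of degree $k\geq1$. Each of $y_j$ and $\partial_j$ changes the degree by at most one and has norm at most $\sqrt{2k+2}$ on $E_k$. Hence
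\begin{equation}\label{opbound}
\|\Op(p)u\|\leq C|p|_N\|u\|\quad\text{for }u\in E_{N+D},
\qquad |p|_N\coloneqq\sum_\alpha\frac{|\partial^\alpha p(0)|}{\alpha!}N^{|\alpha|/2}.
\end{equation}
By the composition formula, the symbol $p$ of $[\Op(p_1),\Op(p_2)]$ satisfies
\begin{equation}\label{comm}
|p|_N\leq CN^{-1}\,|p_1-p_1(0)|_N\,|p_2-p_2(0)|_N .
\end{equation}

Let $\varphi$ be the normalised Hermite function of degree zero, and let $\nu_u$ be the measure on $\R^{2d}$ with density $(2\pi)^{-d}|\ip{u}{T_z\varphi}|^2$. Its mass is $\|u\|^2$, and $\nu_{T_z^*u}(B)=\nu_u(z+B)$. Its marginals in $y$ and $\zeta$ are $|u|^2$ and $|\hat u|^2$ convolved with a fixed Gaussian. If $u_k$ is the component of $u$ of degree $k$, and $\Gamma_j$ is a Gamma variable of shape $j$ and scale one, then
\[
\nu_u(B(0,\rho))=\sum_k\Pr(\Gamma_{k+d}\leq\rho^2/2)\,\|u_k\|^2 .
\]
Markov's inequality and the bound $\Pr(\Gamma_j\leq N/2)\leq e^{N/2}2^{-j}$ give, for $N\geq d$,
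\begin{align}
\|\Pi_Nu\|^2&\leq2\,\nu_u\big(B(0,3\sqrt N)\big),\label{hus1}\\
\nu_u\big(B(0,\sqrt N)\big)&\leq\|\Pi_Nu\|^2+e^{-N/6}\|u\|^2.\label{hus2}
\end{align}

Let $\gamma\in(0,1/2)$ be a small constant, fixed in the next lemma. We call an operator \emph{$N$-admissible} if it has the form
\[
P=F+iQ,\qquad Q=FQ_2F+FQ_1+Q_1F+Q_0,
\]
in which $F=\Op(f)$ and $Q_j=\Op(q_j)$ for real polynomials of degree at most $D/3$, the $q_j$ do not depend on $\tau$, and
\[
|\nabla f|\leq M\quad\text{and}\quad|\partial_\tau f-1|\leq\gamma\qquad\text{on }B(0,5\sqrt N).
\]
No bound is imposed on the $q_j$.

\begin{lemma}\label{flat}
There are $\gamma,c_0>0$ such that the following holds. Let $P$ be $N$-admissible and suppose that either
\begin{itemize}
\item[(a)] $|q_j-q_j(0)|_N\leq\gamma|q_j(0)|$ for $j=0,1,2$, or
\item[(b)] $|f(0)|\geq\sqrt N/\gamma$.
\end{itemize}
Then, for all $u\in E_N$,
\begin{equation}\label{lower}
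\|Pu\|\geq c_0N^{-1/2}\|u\| .
\end{equation}
\end{lemma}

\begin{proof}
The constants $C$ and $c$ below do not depend on $\gamma$. Let $\|u\|=1$. By the equivalence of norms on polynomials of bounded degree, $|f-f(0)|_N\leq C\sqrt N$ and $|\partial_\tau f-1|_N\leq C\gamma$. Since $\re\ip{Pu}{u}=\ip{Fu}{u}$, case (b) follows from \eqref{opbound} when $\gamma$ is small.

In case (a), put $\sigma=\|Fu\|$, $\bar q_j=q_j(0)$ and $G=i[F,t]=\Op(\partial_\tau f)$. By \eqref{opbound} and \eqref{comm}, the following bounds hold on $E_{N+D}$:
\begin{gather*}
\|t\|\leq C\sqrt N,\qquad\|G-1\|\leq C\gamma,\qquad\|[F,G]\|\leq C\gamma N^{-1/2},\\
\|Q_j-\bar q_j\|\leq C\gamma|\bar q_j|,\qquad\|[F,Q_j]\|\leq C\gamma N^{-1/2}|\bar q_j| .
\end{gather*}
From $1/2\leq\ip{Gu}{u}\leq2\|tu\|\sigma$ we get $\sigma\geq cN^{-1/2}$. It thus suffices to derive a contradiction from $\|Pu\|\leq\gamma\sigma$. Assume this inequality and set
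\[
\Sigma\coloneqq\sqrt N\sigma^2+|\bar q_2|\sigma^2+|\bar q_1|\sigma+|\bar q_0|>0 .
\]
We show that each of the four terms is at most $C\gamma\Sigma$, which is absurd for small $\gamma$.

The real and imaginary parts of $\ip{Pu}{u}$ give
\begin{equation}\label{one}
|\ip{Fu}{u}|\leq\gamma\sigma\qquad\text{and}\qquad|\ip{Qu}{u}|\leq\gamma\sigma .
\end{equation}
Let $W=Q_2F+Q_1$, so that $\sigma\|Wu\|\leq C\Sigma$. For a symmetric polynomial operator $S$ we have $2\re\ip{iQu}{Su}=\ip{i[S,Q]u}{u}$, and Leibniz's rule yields
\begin{equation}\label{mult}
\re\ip{Pu}{Su}=\re\ip{Fu}{Su}+\re\ip{Wu}{i[S,F]u}+\tfrac12\mathcal R_S,
\end{equation}
in which
\[
\mathcal R_S=\ip{i[S,Q_2]Fu}{Fu}+2\re\ip{i[S,Q_1]u}{Fu}+\ip{i[S,Q_0]u}{u}.
\]

First take $S=F$. Then $|\mathcal R_S|\leq C\gamma N^{-1/2}\Sigma$, and \eqref{mult} gives $\sqrt N\sigma^2\leq C\gamma\Sigma$.

Next take $S=(tF+Ft)/2=tF-iG/2$, for which $\|Su\|\leq C\sqrt N\sigma$. As $t$ commutes with $Q_j$, we have $[S,Q_j]=(t[F,Q_j]+[F,Q_j]t)/2$, so $|\mathcal R_S|\leq C\gamma\Sigma$. Also $i[S,F]=-GF-[F,G]/2$, so $\|i[S,F]u+Fu\|\leq C\gamma\sigma$. Hence \eqref{mult} gives
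\[
|\re\ip{Wu}{Fu}|\leq C\sqrt N\sigma^2+C\gamma\Sigma\leq C\gamma\Sigma .
\]
Now $\re\ip{Wu}{Fu}$ differs from $\bar q_2\sigma^2+\bar q_1\ip{Fu}{u}$ by at most $C\gamma\Sigma$. By \eqref{one}, $|\bar q_2|\sigma^2\leq C\gamma\Sigma$.

Then take $S=t$. Here $\mathcal R_S=0$ and $i[S,F]=-G$, so $|\re\ip{Wu}{Gu}|\leq C\sqrt N\sigma$. Since $|\re\ip{Q_1u}{Gu}|\geq|\bar q_1|/2$, we obtain $|\bar q_1|\leq C(\sqrt N+|\bar q_2|)\sigma$, and therefore $|\bar q_1|\sigma\leq C\gamma\Sigma$.

Finally, the second bound in \eqref{one} gives $|\bar q_0|\leq C(|\bar q_2|\sigma^2+|\bar q_1|\sigma+\gamma\sigma)$. This is at most $C\gamma\Sigma$, because $\sigma\leq C\sqrt N\sigma^2$.
\end{proof}

A sharp cut-off in the Hermite degree commutes with $P$ up to a small rank. Let $P$ be $N$-admissible and suppose that \eqref{lower} holds on a subspace $V\subset E_N$ of codimension $J$. Let $u,Pu\in L_2(\R^d)$, and impose the at most $J+CN^{d-1}$ linear conditions
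\begin{equation}\label{cond}
\Pi_{N+2D}u=\Pi_Nu\in V .
\end{equation}
As $P^*E_{N+D}\subset E_{N+2D}$ and $PE_N\subset E_{N+D}$, they imply $\Pi_{N+D}Pu=P\Pi_Nu$. Therefore
\begin{equation}\label{cut}
\|\Pi_Nu\|\leq c_0^{-1}\sqrt N\,\|\Pi_{N+D}Pu\| .
\end{equation}

\begin{lemma}\label{count}
For each $\eta>0$ there is $C_\eta$ such that, for every $N\geq1$ and every $N$-admissible $P$, inequality \eqref{lower} holds on a subspace of $E_N$ of codimension at most $C_\eta N^{d-1+\eta}$.
\end{lemma}

\begin{proof}
We choose a large $m\geq5$, then $N_0$, then $C_\eta$. The constants $C,C_1,C_2$ do not depend on these. For $N\leq N_0$ the zero subspace will do. For $N>N_0$ we assume the claim for $N'=N/m^2$ and prove it for $N$.

Let $Z$ be the set of points of the lattice $\sqrt{N'/(2d)}\,\mathbb Z^{2d}$ in $B(0,4\sqrt N)$. Then $|Z|\leq Cm^{2d}$, and the balls $B(z,\sqrt{N'})$, $z\in Z$, cover $B(0,3\sqrt N)$. Each $P_z=T_z^*PT_z$ is $N'$-admissible. Call $z$ \emph{bad} if $P_z$ satisfies neither (a) nor (b) of Lemma \ref{flat} at scale $N'$.

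We claim that at most $C_1m^{2d-2}$ points are bad. Measure lengths in units of $\sqrt{N'}$, and define $\gamma'$ by $e^{2d\gamma'}=1+\gamma$. If $|\partial_k\partial^\alpha q_j(z)|\leq\gamma'|\partial^\alpha q_j(z)|$ for all $j,k,\alpha$, then $|\partial^\alpha q_j(z)|\leq\gamma'^{|\alpha|}|q_j(z)|$, and (a) holds. Fix $j,k,\alpha$, with $k$ not the $\tau$ direction, and let $p$ be the restriction of $\partial^\alpha q_j$ to a line in direction $k$. The inequality $|p'|>\gamma'|p|$ can hold only if $p\not\equiv0$, and then only within distance $D/\gamma'$ of a complex root of $p$. So it holds at no more than $C$ lattice points of the line. The $q_j$ are functions of $(t,x,\xi)\in\R^{2d-1}$, and the projection of $Z$ to this space lies on $Cm^{2d-2}$ lines in each direction. Thus (a) fails for at most $Cm^{2d-2}$ values of $(t,x,\xi)$. For each of them (b) fails for at most $C$ values of $\tau$, since $\partial_\tau f\geq1/2$ in the original units. This proves the claim.

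For $u\in E_N$ and each $z\in Z$, impose \eqref{cond} at scale $N'$ on $T_z^*u$. We take $V=E_{N'}$ if $z$ is not bad, and the subspace given by the induction hypothesis otherwise. The number of conditions is at most
\[
C_1m^{2d-2}C_\eta N'^{\,d-1+\eta}+Cm^{2d}N'^{\,d-1}\leq(C_1m^{-2\eta}C_\eta+Cm^2)N^{d-1+\eta}.
\]
By \eqref{hus1} and \eqref{hus2},
\[
\|u\|^2\leq2\sum_{z\in Z}\|\Pi_{N'}T_z^*u\|^2+Cm^{2d}e^{-N'/6}\|u\|^2 .
\]
For large $N_0$ the last term is at most $\|u\|^2/2$, and $N'\geq\max\{d,D\}$. Then \eqref{cut} and \eqref{hus1} give
\[
\|u\|^2\leq8c_0^{-2}N'\sum_{z\in Z}\nu_{Pu}\big(B(z,3\sqrt{N'+D})\big)\leq C_2m^{-2}c_0^{-2}N\|Pu\|^2,
\]
since these balls have bounded overlap. The induction closes if $m^2\geq C_2$, $m^{2\eta}\geq2C_1$ and $C_\eta\geq2Cm^2$.
\end{proof}

\subsection{Proof of Proposition \ref{entropy}}\label{P2}

From now on, constants depend only on $d,s,\beta,K,\eta$. For $\beta=1$ the proposition follows from \eqref{plain}, so let $\beta>1$. Approximation errors at length $l$ will be bounded by
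\[
\mathcal E_l(w)\coloneqq\big(l^{2\beta+2}\|w\|_{H^2}^2+l^{2\beta}\|w\|_{H^1}^2+l^2\|w\|^2\big)^{1/2}.
\]

\begin{lemma}\label{local}
Let $L_0=\dv(a\nabla)+v\cdot\nabla$, in which $a=a^\top$ and $v$ are real polynomials of degree at most $\beta$ with coefficients bounded by $2K$, and $|a(0)|+|v(0)|\geq1/(2K)$. Let $N\geq C$ and $N^{-1/\eta}\leq l\leq c$, and put $B=B(0,l/4)$ and $B^*=B(0,7\sqrt d\,l)$. Then, on a subspace of $H^s(B^*)$ of codimension at most $CN^{d-1+\eta}$,
\[
\|w\|_{L_2(B)}\leq C\Big(l\|L_0w\|+\mathcal E_l(w)+N^{-s}\big(\|w\|+l^s\|w\|_{H^s}\big)\Big),
\]
the norms on the right being taken over $B^*$.
\end{lemma}

\begin{proof}
We first arrange that $v(0)\neq0$. If $|v(0)|<1/(4K)$, there is a unit vector $\kappa$ with $|a(0)\kappa|\geq1/(4K)$. The operator $e^{-\kappa\cdot y}L_0e^{\kappa\cdot y}$ has the same $a$, the drift $v+2a\kappa$, and a bounded term of order zero, whose contribution is covered by $\mathcal E_l$. The new drift has length at least $1/(4K)$ at the origin, and the substitution changes the norms above by bounded factors. After a rotation and a division by a constant, we may therefore assume that $v=(v_t,v_x)$ has $v_t(0)=1$.

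Next we put the operator in admissible form. Let $f=v\cdot\zeta$ and
\[
\tilde\tau\coloneqq(f-v_x\cdot\xi)\sum_{k=0}^{\lceil\beta\rceil}(1-v_t)^k=\big(1-(1-v_t)^{\lceil\beta\rceil+1}\big)\tau .
\]
Substituting $\tilde\tau$ for $\tau$ in $a\zeta\cdot\zeta$ gives a quadratic form
\[
\tilde a\zeta\cdot\zeta=q_2f^2+2q_1f+q_0,
\]
in which $q_j(y,\xi)$ is a real polynomial, homogeneous of degree $2-j$ in $\xi$. On $B^*$ we have $|\tilde a-a|+|\nabla(\tilde a-a)|\leq Cl^\beta$. Form $F$ and $Q$ from $f$ and the $q_j$ as in Section \ref{P1}. Then $iF=v\cdot\nabla+\frac12\dv v$. The operator $Q$ is symmetric, has real coefficients and has principal symbol $\tilde a\zeta\cdot\zeta$. So it equals $-\dv(\tilde a\nabla)$ up to a term of order zero, which is bounded on $B^*$. Hence $\tilde L=i(F+iQ)$ satisfies
\begin{equation}\label{tilde}
l\|(\tilde L-L_0)w\|\leq C\mathcal E_l(w).
\end{equation}

Dilate by $y=ly'/\sqrt N$, and define $\Pi_N$ and $\nu$ in the variable $y'$. The operator $P=-ilN^{-1/2}\tilde L$ has the required form, with $f$ replaced by $v(ly'/\sqrt N)\cdot\zeta'$. On $B(0,5\sqrt N)$ this symbol has bounded gradient, and its $\tau'$ derivative is within $Cl$ of one. So $P$ is $N$-admissible for small $l$, with $D$ and $M$ depending only on $d,\beta,K$.

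Let $u=\chi w$, in which $\chi$ is a cut-off at scale $l$, supported in $B^*$ and equal to one on $B(0,6\sqrt d\,l)$. Impose \eqref{cond} on $u$, with the subspace of Lemma \ref{count}. By \eqref{cut},
\[
\|\Pi_Nu\|\leq Cl\|\tilde Lw\|+Cl\|\Pi_{N+D}[\tilde L,\chi]w\| .
\]
For $\psi\in E_{2N}$ and $k=\lfloor N\rfloor$ we have $\|(y'_j)^k\psi\|\leq(8N)^{k/2}\|\psi\|$. So the norm of $\psi$ outside $\{|y'|\leq6\sqrt{dN}\}$ is at most $C2^{-N}\|\psi\|$. The function $[\tilde L,\chi]w$ vanishes in this ball, and its norm is at most $Cl^{-2}\Lambda$, with $\Lambda=\|w\|+l^s\|w\|_{H^s}$. By duality and $l\geq N^{-1/\eta}$,
\begin{equation}\label{loc1}
\|\Pi_Nu\|\leq Cl\|\tilde Lw\|+CN^{-s}\Lambda .
\end{equation}

Finally, the form of the marginals of $\nu_u$ gives
\[
\tfrac12\|w\|^2_{L_2(B)}\leq\nu_u\big(|y'|\leq\sqrt N/2\big)
\qquad\text{and}\qquad
\nu_u\big(|\zeta'|>\sqrt N/2\big)\leq CN^{-2s}\Lambda^2 .
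\]
For the second bound, note that $|\zeta'|>\sqrt N/4$ corresponds to frequencies above $N/(4l)$ in $y$, and that the Gaussian tail is exponentially small. Thus $\|w\|^2_{L_2(B)}\leq2\nu_u(B(0,\sqrt N))+CN^{-2s}\Lambda^2$. We conclude by \eqref{hus2}, \eqref{loc1} and \eqref{tilde}.
\end{proof}

\begin{lemma}\label{global}
Let $R\geq C$, $R^{\eta-1}\leq\ell\leq c$ and $J=CR^{d-1+2\eta}/\ell$. There is a family of at most $e^J$ subspaces of $L_2(\Omega)$, each of dimension at most $J$, with the following property. For every $L\in\mathcal L(\beta,K)$, some member $U$ satisfies, for all $w\in H^s(\Omega)$,
\[
\dist(w,U)\leq C\big(\ell\|Lw\|+\mathcal E_\ell(w)+R^{-s}\|w\|_{H^s}\big).
\]
\end{lemma}

\begin{proof}
A Whitney decomposition, truncated at size $\ell$, gives points $y_i$ and lengths $l_i\in\{\ell,\ell/2,\dots\}$, with $l_i\geq R^{\eta-1}$, such that:
\begin{itemize}
\item the balls $B(y_i,l_i/4)$ cover $\Omega$ except for a boundary layer of width $CR^{\eta-1}$;
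\item the balls $B_i^*=B(y_i,7\sqrt d\,l_i)$ lie in $\Omega$ and have bounded overlap;
\item the length $\ell$ occurs at most $C\ell^{-d}$ times, and each smaller length $l$ at most $Cl^{1-d}$ times.
\end{itemize}
Put $N_i=l_iR\in[R^\eta,R]$, so that $l_i\geq N_i^{-1/\eta}$. The sum $\sum_iN_i^{d-1}$, and hence the number of balls, is at most $CR^{d-1}(\ell^{-1}+\log R)$.

Given $L$, define $L_i$ by dropping $a_0$, replacing $a$ and $v$ by their Taylor polynomials at $y_i$, and rounding the coefficients to multiples of $R^{-\beta}$. On $B_i^*$ the error in $a$ is at most $Cl_i^\beta$, and the errors in $\nabla a$ and $v$ are at most $Cl_i^{\beta-1}$. So $l_i\|(L-L_i)w\|\leq C\mathcal E_{l_i}(w)$ on $B_i^*$. There are at most $R^C$ possibilities for each $L_i$, and so at most $e^J$ for the collection $(L_i)$. The subspace $U$ will depend only on this collection.

On each $B^*_i$ impose the conditions of Lemma \ref{local} for $L_i$, $l_i$ and $N_i$. On each cube of the grid of mesh $1/\lceil R\rceil$ that meets the boundary layer, require $w$ to be orthogonal to the polynomials of degree less than $s$. There are at most $CR^{d-1+\eta}$ such cubes, and on their union $w$ then has norm at most $CR^{-s}\|w\|_{H^s}$. In all, there are at most $J$ real conditions. Sum the squares of the local bounds and absorb the term $CR^{-2\eta s}\|w\|^2$. Under these conditions we get $\|w\|^2\leq C\mathfrak a(w)$, in which
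\[
\mathfrak a(w)\coloneqq\sum_il_i^2\|L_iw\|^2_{L_2(B_i^*)}+\mathcal E_\ell(w)^2+R^{-2s}\|w\|_{H^s}^2 .
\]
This quadratic form has discrete spectrum in $L_2(\Omega)$. By the min--max principle, at most $J$ of its eigenvalues lie below $1/C$. If $U$ is the span of the corresponding eigenfunctions, then $\dist(w,U)^2\leq C\mathfrak a(w)$ for all $w$. Replacing $L_i$ by $L$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{entropy}]
Let $\mathscr G$ be the set to be covered, let $h_0\in\mathscr G$ and let $0<\rho\leq1$. Take $h\in\mathscr G$ with $\|h-h_0\|\leq\rho$ and put $w=h-h_0$. Then $\|Lw\|\leq2\Delta$ for some $L\in\mathcal L(\beta,K)$, and $\|w\|_{H^k}\leq C\rho^{1-k/s}$ for $k\leq s$ by interpolation. For a small constant $c_1$, set
\[
R=c_1^{-1}\rho^{-1/s}\qquad\text{and}\qquad\ell=c_1\min\{R^{-\theta},\rho/\Delta\}.
\]

If $\ell\geq R^{\eta-1}$, then $\ell^\beta R\leq\ell^{\beta+1}R^2\leq c_1$, so $\mathcal E_\ell(w)\leq Cc_1\rho$. Lemma \ref{global} places $w$ within $\rho/8$ of one of $e^J$ spaces of dimension at most $J$. If $\ell<R^{\eta-1}$, the same is achieved by the single space of piecewise polynomials on the grid of mesh $1/\lceil R\rceil$, whose dimension is at most $CR^d\leq J$.

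In each space, cover the ball of radius $\rho$ by $17^J$ balls of radius $\rho/8$. It follows that $\{h\in\mathscr G:\|h-h_0\|\leq\rho\}$ is covered by $e^{CJ}$ balls of radius $\rho/2$ centred in $\mathscr G$, with
\[
J\leq C\rho^{-\eta-(d-1)/s}\big(\rho^{-\theta/s}+\Delta/\rho\big).
\]
Start from a cover of radius one, given by \eqref{plain}, and sum these bounds over $\rho=1,1/2,\dots$ down to $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}\label{P3}

Write $\|w\|_n^2=n^{-1}\sum_iw(X_i)^2$ and $\ip{e}{w}_n=n^{-1}\sum_ie_iw(X_i)$, and put $\omega_n=n^{-1}\log n$. The following standard fact takes the place of the small-ball property. With probability at least $1-Cn^{-2}$, for all $w\in H^s(\Omega)$,
\begin{equation}\label{iso}
\|w\|_n\leq C(\|w\|+\omega_n\|w\|_{H^s})\quad\text{and}\quad\|w\|\leq C(\|w\|_n+\omega_n\|w\|_{H^s}).
\end{equation}
To see this, split $\Omega$ into cubes $I$ of side $l$, with $l^d$ a large multiple of $\omega_n$. By the matrix Chernoff inequality \cite{Tro} on each cube, with the stated probability the norms $\|\cdot\|_n$ and $\|\cdot\|$ are equivalent on piecewise polynomials of degree less than $s$. In particular, each cube has empirical mass at most $Cl^d$. Every $w$ has such an approximation $p$ with $\|w-p\|_{L_\infty(I)}\leq Cl^{s-d/2}\|w\|_{H^s(I)}$. So both norms of $w-p$ are at most $Cl^s\|w\|_{H^s}$, and $l^s\leq C\omega_n$ because $s\geq d$.

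For fixed $\hs\in\HH$ and $\lambda<\infty$, let
\[
\rho(h)^2\coloneqq\|h-\hs\|^2+\lambda\|\DD h-\DD\hs\|^2 .
\]

\begin{lemma}\label{chain}
Let Assumption \ref{A1} hold and let $n^{-1/2}\leq r\leq1$. Suppose that, for all $\rho\geq r$ and $1/n\leq\varepsilon\leq\min\{\rho,1\}$,
\begin{equation}\label{E}
\log\mathcal N\big(\{h\in\HH:\rho(h)\leq\rho\},\varepsilon\big)\leq Cn^{1+\eta}r^2(\rho/\varepsilon)^{2-1/s}.
\end{equation}
Then, with probability at least $1-Cn^{-2}$, every $h\in\HH$ satisfies
\begin{equation}\label{noise}
|\ip{e}{h-\hs}_n|\leq Cn^\eta r\,(r+\rho(h))^{1-\frac1{2s}}\big(n^{-1/2}+\|h-\hs\|\big)^{\frac1{2s}},
\end{equation}
and every $h\in\HH$ with $L_{n,\lambda}(h)\leq L_{n,\lambda}(\hs)$ satisfies
\begin{equation}\label{rate}
\rho(h)\leq C\big(n^\eta r+\|\hs-\us\|+\sqrt{\lambda\Psi(\hs)}\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{plain}, the bound \eqref{E} also holds for $1\leq\varepsilon\leq\rho$. Condition on a design satisfying \eqref{iso}, so that an $L_2$ net of radius $\varepsilon\geq\omega_n$ in $\HH$ is a $\|\cdot\|_n$ net of radius $C\varepsilon$. Outside an event of probability $e^{-n}$ we have $n^{-1}\sum_ie_i^2\leq C$.

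For $\rho\geq r$ and $n^{-1/2}\leq\rho'\leq\rho$, let $\mathscr G=\{h:\rho(h)\leq\rho,\ \|h-\hs\|\leq\rho'\}$. Apply Dudley's tail bound \cite[Theorem 8.1.6]{Ver} to an $\omega_n$-net of $\mathscr G$ containing $\hs$, and the Cauchy--Schwarz inequality to the remainder. Outside a further event of probability $n^{-3}$,
\[
\sup_{h\in\mathscr G}|\ip{e}{h-\hs}_n|\leq C\Big(\omega_n+\rho'\sqrt{\omega_n}+\frac1{\sqrt n}\int_{1/n}^{\rho'}\sqrt{\log\mathcal N(\mathscr G,\varepsilon)}\,d\varepsilon\Big).
\]
By \eqref{E}, this is at most $Cn^\eta r\rho^{1-1/(2s)}\rho'^{\,1/(2s)}$. A union bound over the $O(\log^2n)$ pairs of powers of two with $\rho\leq2n$ proves \eqref{noise} when $\rho(h)\leq n$. When $\rho(h)>n$, it holds because its left-hand side is at most $C$.

The inequality $L_{n,\lambda}(h)\leq L_{n,\lambda}(\hs)$ reads
\[
\|h-\us\|_n^2+\lambda\Psi(h)\leq\|\hs-\us\|_n^2+\lambda\Psi(\hs)+2\ip{e}{h-\hs}_n .
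\]
Using \eqref{iso}, \eqref{noise} and $\|\DD h-\DD\hs\|^2\leq C(\Psi(h)+\Psi(\hs))$, we obtain
\[
\rho(h)^2\leq C\big(\|\hs-\us\|^2+\lambda\Psi(\hs)+\omega_n^2+n^\eta r(r+\rho(h))\big),
\]
which gives \eqref{rate}.
\end{proof}

To verify \eqref{E} we use the following observation. Let $\rho\geq\max\{r,\varepsilon\}$, and let $\varkappa>0$ and $k\geq0$ satisfy $\varkappa r^{-k/s}\leq nr^2$. Then
\begin{equation}\label{check}
\varkappa\varepsilon^{-k/s}\leq nr^2(\rho/\varepsilon)^{k/s}.
\end{equation}
Moreover, both $d/s$ and $1+(d-1)/s$ are at most $2-1/s$.

\begin{proof}[Proof of Theorem \ref{upper}]
Let $r=\max\{r_n(d_\beta),\tilde r_n(\lambda)\}$. If $r=r_n(d)$, then \eqref{E} follows from \eqref{plain} and \eqref{check}. Otherwise both $r^{-d_\beta/s}$ and $\lambda^{-1/2}r^{-(d-1)/s}$ are at most $nr^2$. Then \eqref{E} follows from \eqref{check} and Proposition \ref{entropy} with $\Delta=\rho/\sqrt\lambda$. In either case, \eqref{rate} and the triangle inequality prove the theorem.
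\end{proof}

\subsection{Proof of Theorem \ref{price}}\label{P4}

Let $\phi:\R\to[0,1]$ be smooth and $1$-periodic, equal to zero on $[-1/8,1/8]$ and to one on $[1/4,3/4]$. For a large $j_0$, choose disjoint intervals $I_j\subset(1/2,1)$, $j\geq j_0$, of length at least $j^{-2}$ and with endpoints in $2^{-j}\mathbb Z$. Define
\[
A(t)\coloneqq\sum_{j\geq j_0}2^{-j(\beta+1)}\phi(2^jt)\,\mathbf 1_{I_j}(t)\qquad\text{and}\qquad b\coloneqq A' .
\]
The summands are smooth, have disjoint supports and are uniformly bounded in $C^{\beta+1}(\R)$. So $b\in C^\beta$, and $\DD\in\mathcal L(\beta,K)$ for some $K$. As $A\geq0$ and $A'$ is Lipschitz, we also have $|A'|^2\leq CA$. Fourier frequencies $\xi$ range over $2\pi\mathbb Z^{d-1}$.

\begin{lemma}\label{gron}
For large $n$, all $\hs\in\HH$ and all $0\leq\lambda\leq\lambda_n$, condition \eqref{E} holds with $r=\bar r_n(\lambda)$.
\end{lemma}

\begin{proof}
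For $\lambda\leq1$ this was shown in the proof of Theorem \ref{upper}, since $\log(2+\lambda)$ is then of order one. Let $\lambda\geq1$, $R\geq1$ and $\ell\leq1$. Split $[0,1]$ into $\lceil1/\ell\rceil$ equal intervals, and split each at the sign changes of a Taylor polynomial of $b$. This gives at most $C/\ell$ intervals, on each of which $b\geq-C\ell^\beta$ or $b\leq C\ell^\beta$.

The Fourier coefficients in $x$ of a function $w$ satisfy $w_\xi'+b|\xi|^2w_\xi=(\DD w)_\xi$. For $|\xi|\leq R$, approximate $w_\xi$ on each interval by a solution of the homogeneous equation. Match it at the left endpoint in the first case, and at the right endpoint in the second. These approximations lie in a space $U$ of dimension at most $CR^{d-1}/\ell$, and Duhamel's formula gives
\[
\dist(w,U)\leq\ell\exp(C\ell^{\beta+1}R^2)\|\DD w\|+CR^{-s}\|w\|_{H^s}.
\]Take $R=C\varepsilon^{-1/s}$ and $\ell=c\min\{\varepsilon/\rho,\ R^{-\theta}\log^{\theta/2}(2+\lambda)\}$. The exponential is then at most $\sqrt{2+\lambda}\leq2\sqrt\lambda$. So $\dist(h-\hs,U)\leq\varepsilon/2$ whenever $\rho(h)\leq\rho$. By a volume bound in $U$, the left-hand side of \eqref{E} is at most
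\[
C\log n\,\Big(\frac\rho\varepsilon\,\varepsilon^{-(d-1)/s}+\varepsilon^{-d_\beta/s}\log^{-\theta/2}(2+\lambda)\Big).
\]
Since $r$ is at least the first term of \eqref{rbar}, which is at least $r_n(d-1)$, we may apply \eqref{check} to both summands.
\end{proof}

The next lemma constructs the quasimodes.

\begin{lemma}\label{quasi}
Let $n$ be large, $0\leq\lambda\leq\lambda_n$ and $r=\bar r_n(\lambda)$. There is a space $V$ of functions periodic in $x$, of dimension $J\geq cnr^2/\log^2n$, on which
\begin{equation}\label{V}
\|w\|_{H^s}\leq Cr^{-1}(\log n)^s\|w\|\qquad\text{and}\qquad\lambda\Psi(w)\leq C\|w\|^2 .
\end{equation}
If $\beta\geq s-1$, there is also such a space with $r=r_n(d-1)$ and $\Psi=0$ on $V$.
\end{lemma}

\begin{proof}
Let $R=r^{-1/s}$, $R_1=R\log n$ and $\ell_0=R^{2s+d-1}/n$. Then $R^{d-1}/\ell_0=nr^2$, and $c/R\leq\ell_0\leq1$ because $r_n(d-1)\leq r\leq Cr_n(d)$. Choose $\ell=2^{-j}$ with $j\geq j_0$ and $c\ell_0\leq\ell\leq\ell_0$.

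If the maximum in \eqref{rbar} is attained by the first term, then $\ell_0^{\beta+1}R^2=\log(2+\lambda)$, and we set $I=I_j$. Otherwise $\ell_0\geq\sqrt\lambda$, and we set $I=(0,1/2)$. Let $\chi$ be smooth, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Let $V$ be spanned by the functions
\[
w(t,x)=\chi\Big(\frac{t-t_0}{\ell}\Big)\,e^{-A(t)|\xi|^2}\cos(\xi\cdot x),
\]
for $t_0\in\ell\mathbb Z$ with $(t_0-\ell/2,t_0+\ell/2)\subset I$, and for $R_1\leq|\xi|\leq2R_1$ with one $\xi$ from each pair $\pm\xi$. Their number is at least $cR^{d-1}/(\ell j^2)\geq cnr^2/\log^2n$. They are orthogonal in $L_2$ and in $H^s$, and their images under $\DD$ are orthogonal in $L_2$. So it suffices to check \eqref{V} for each of them.

Since $A=0$ for $|t-t_0|\leq\ell/8$, we have $\|w\|\geq c\sqrt\ell$. On the support of $w$,
\[
|\xi|^2|A'|\leq CR_1(A|\xi|^2)^{1/2}\qquad\text{and}\qquad|\xi|^2|A^{(k)}|\leq CR_1^2\ell^{2-k}\leq CR_1^k\quad(2\leq k\leq s).
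\]
Powers of $A|\xi|^2$ are absorbed by the exponential. By the chain rule, the derivatives of $w$ of order $k\leq s$ are thus bounded by $CR_1^k$, which gives the first bound in \eqref{V}.

For the second bound, note that
\[
\DD w=\ell^{-1}\chi'\Big(\frac{t-t_0}{\ell}\Big)\,e^{-A(t)|\xi|^2}\cos(\xi\cdot x).
\]
If $I=(0,1/2)$, this gives $\lambda\Psi(w)\leq C\lambda\ell^{-2}\|w\|^2\leq C\|w\|^2$. If $I=I_j$, then $A=\ell^{\beta+1}$ wherever $\DD w\neq0$, and so
\[
\lambda\Psi(w)\leq C\lambda n^2\exp\big(-c\log(2+\lambda)\log^2n\big)\|w\|^2\leq\|w\|^2 .
\]

If $\beta\geq s-1$, take $r=r_n(d-1)$ and omit the factor $\chi$. This gives at least $cR^{d-1}=cnr^2$ exact solutions. They have norm at least $c$, because $A=0$ on $(0,1/2)$. They obey the same derivative bounds, because $A^{(k)}$ is bounded for $k\leq s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{price}]
We may replace $\eta$ by any fixed multiple of it, and absorb constants by taking $n$ large.

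\emph{Upper bounds.} Apply Lemmas \ref{chain} and \ref{gron} with $\hs=\us$ and $r=\bar r_n(\lambda)$. We have $\lambda\Psi(\us)=0$ in (i) and $\lambda\Psi(\us)\leq r^2$ in (iii). As the error never exceeds $2$, \eqref{rate} gives both upper bounds in expectation. If $\us\in\HH_0$ and $\lambda_n\leq\lambda\leq\infty$, then $L_{n,\lambda_n}(\hat h_\lambda)\leq L_{n,\lambda_n}(\us)$. So \eqref{rate} at $\lambda_n$ gives the upper bound in (ii).

\emph{Minimax lower bounds.} Take $V$ from Lemma \ref{quasi}, with an orthonormal basis $\psi_1,\dots,\psi_J$. Let $\rho_0=r/\log^{s+1}n$, so that $\rho_0=o(\sqrt{J/n})$. For $\epsilon\in\{-1,1\}^J$, put
\[
w_\epsilon=\rho_0J^{-1/2}\sum_i\epsilon_i\psi_i .
\]
By \eqref{V}, $w_\epsilon\in\HH$ and $\lambda\Psi(w_\epsilon)\leq C\rho_0^2\leq r^2$. If $\epsilon$ and $\epsilon'$ differ in one coordinate, the Kullback--Leibler divergence between the corresponding samples is $2n\rho_0^2/J=o(1)$. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, every estimator of $\epsilon$ has expected Hamming error at least $cJ$ at some vertex. Rounding an estimator of $\us$ to the nearest $w_\epsilon$ shows that its worst-case expected error is at least $c\rho_0$. This proves the lower bounds in (ii) and (iii).

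\emph{Lower bound in} (i). Let $\us=0$, which lies in $\HH_0$, and let
\[
\mathcal G\coloneqq\max_{h\in\HH}\big(2\ip{e}{h}_n-\|h\|_n^2-\lambda\Psi(h)\big),
\]
a maximum attained at $\hat h_\lambda$. We first test it with $w_\epsilon$, taking for $\epsilon_i$ the sign of $\ip{e}{\psi_i}_n$. By \eqref{iso} and \eqref{V}, $\E\|\psi_i\|_n\geq c$ and $\E\|w_\epsilon\|_n^2\leq C\rho_0^2$. As the noise is Gaussian, $\E|\ip{e}{\psi_i}_n|\geq cn^{-1/2}$. Hence
\[
\E\mathcal G\geq c\rho_0\sqrt{J/n}-C\rho_0^2\geq\rho_0^2 .
\]

Conversely, on the event of Lemma \ref{chain} with $\hs=0$, we have $\rho(\hat h_\lambda)\leq Cn^\eta r$, and \eqref{noise} bounds $\mathcal G\leq2\ip{e}{\hat h_\lambda}_n$. Outside this event we use $\mathcal G\leq n^{-1}\sum_ie_i^2$, which contributes at most $C/n$ by the Cauchy--Schwarz inequality. Jensen's inequality then gives
\[
\frac{r^2}{\log^{2s+2}n}\leq Cn^{2\eta}r^{2-\frac1{2s}}\big(n^{-1/2}+\E\|\hat h_\lambda\|\big)^{\frac1{2s}}+\frac Cn .
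\]
Since $r\geq r_n(d-1)$ exceeds $n^{-1/2}$ by a power of $n$, it follows that $\E\|\hat h_\lambda\|\geq n^{-5s\eta}r$ for small $\eta$ and large $n$. All constants are uniform in $\lambda$, and the proof is complete.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR Sbornik}, 2, 1967.

\bibitem{CDS} F. Colombini, E. De Giorgi and S. Spagnolo. Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps. \emph{Ann. Scuola Norm. Sup. Pisa}, 6, 1979.

\bibitem{Dau} I. Daubechies. Time-frequency localization operators: a geometric phase space approach. \emph{IEEE Trans. Inform. Theory}, 34, 1988.

\bibitem{DSZ} N. Dencker, J. Sj\"ostrand and M. Zworski. Pseudospectra of semiclassical (pseudo-)differential operators. \emph{Comm. Pure Appl. Math.}, 57, 2004.

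\bibitem{Dou} N. Doum\`eche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

\bibitem{DBBB} N. Doum\`eche, F. Bach, G. Biau and C. Boyer. Physics-informed machine learning as a kernel method. In \emph{Conference on Learning Theory}, 2024.

\bibitem{Fef} C.~L. Fefferman. The uncertainty principle. \emph{Bull. Amer. Math. Soc.}, 9, 1983.

\bibitem{Fol} G.~B. Folland. \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.

\bibitem{H55} L. H\"ormander. On the theory of general partial differential operators. \emph{Acta Math.}, 94, 1955.

\bibitem{H60} L. H\"ormander. Differential equations without solutions. \emph{Math. Ann.}, 140, 1960.

\bibitem{Kan} Y. Kannai. An unsolvable hypoelliptic differential operator. \emph{Israel J. Math.}, 9, 1971.

\bibitem{KS} T. Koshizuka and I. Sato. Understanding generalization in physics informed models through affine variety dimensions. arXiv preprint, 2025.

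\bibitem{LM} G. Lecu\'e and S. Mendelson. Regularization and the small-ball method II: complexity dependent error rates. \emph{J. Mach. Learn. Res.}, 18, 2017.

\bibitem{M} D. Marcondes. Complexity dependent error rates for physics-informed statistical learning via the small-ball method. arXiv preprint, October 2025.

\bibitem{Men} S. Mendelson. Learning without concentration. \emph{J. ACM}, 62, 2015.

\bibitem{STRAZ} A. Scampicchio, L.~F. Toso, R. Rickenbach, J. Anderson and M.~N. Zeilinger. Physics-informed learning under mixing: how physical knowledge speeds up learning. arXiv:2509.24801, 2025.

\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

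\end{thebibliography}

\end{document}
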